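# Stable Linear State-Space Layers for Arbitrary Measures, and Krylov Functions in Near-Optimal Bit Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A Linear State-Space Layer (LSSL) with state size $N$ is trained on sequences of length $L$ through its Krylov function $(CA^iB)_{i<L}$. Gu et al. showed that the HiPPO memory matrices of the classical measures are quasiseparable, and that quasiseparable Krylov functions take $\tilde O(N+L)$ exact arithmetic operations. Their algorithm is numerically unstable, and they asked whether a fast, stable and practical one exists. We obtain speed and stability for the whole quasiseparable class. Our algorithm is deterministic, has polylogarithmic depth, and reaches error $\varepsilon$ in $\tilde O((N+L)\log(M/\varepsilon))$ *bit* operations, where $M$ bounds the size and growth of the system. The cost is quasi-linear in the precision as well as the dimensions, and no spectral assumption is needed. We also show that the HiPPO matrices of *every* measure are, in a suitable orthonormal basis, approximately quasiseparable of order $O(\log^2N\log(1/\varepsilon))$. Fast and stable kernels therefore extend to arbitrary measures.

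## 1 Introduction

The main computational problem in training a state-space layer is to form its convolution kernel, the **Krylov function**

$$\mathcal K_L(A,B,C)=(CB,\;CAB,\;\dots,\;CA^{L-1}B).$$

Even when $A\in\mathbb C^{N\times N}$ can be applied in linear time, unrolling this formula costs $NL$ operations. One would like a class of state matrices that contains the HiPPO memory operators [2] and has kernels that are fast to compute in finite precision.

Existing results meet these goals in part. Gu et al. [1] factor the HiPPO matrix of any measure through matrices of low recurrence width (their Theorem 1), and show that it is 3-quasiseparable for the classical measures. They compute quasiseparable Krylov functions in $\tilde O(N+L)$ exact operations (their Theorem 2). That algorithm expands a characteristic polynomial, whose coefficients occupy $\Theta(N^2)$ bits already for $A=I$, and it is unstable [3]. The successor S4 [3] avoids this expansion by restricting to diagonal plus low-rank (DPLR) matrices.

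We keep the full quasiseparable class and account for every rounding error.

| | State matrix | Cost | What is counted |
|---|---|---|---|
| LSSL [1] | quasiseparable | $\tilde O(N+L)$ | exact operations |
| S4 [3] | DPLR, given $C(I-\overline A^L)$ | $\tilde O(N+L)$ | operations, via Cauchy products |
| Theorem 2 | quasiseparable | $\tilde O((N+L)\log(M/\varepsilon))$ | bit operations |

**Summary of Contributions**

- We show that every HiPPO matrix has polylogarithmic approximate quasiseparable order, uniformly in the measure. We also determine the exact order in the polynomial basis (Section 3.1).
- Our main result computes quasiseparable Krylov functions at nearly the cost of reading the input and writing the output, deterministically and in polylogarithmic depth (Section 3.2).
- Combining the two gives stable quasi-linear kernels for arbitrary measures (Corollary 3.2).

## 2 Technical Background

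**Quasiseparable matrices.** A matrix is $k$-quasiseparable if all submatrices strictly above or strictly below its diagonal have rank at most $k$. The least such $k$ is its *order*. It is specified by its diagonal and by *generators*:

$$A_{ij}=g_i\,a_{i-1}\cdots a_{j+1}\,f_j\quad(i>j),\qquad A_{ij}=g'_i\,a'_{i+1}\cdots a'_{j-1}\,f'_j\quad(i<j).\tag{1}$$

Here $a_i,a_i'$ are $k\times k$ matrices, $g_i,g_i'$ are rows, and $f_i,f_i'$ are columns.

**Discretization.** We treat $\overline A=E_0^{-1}E_1$ and $\overline B=E_0^{-1}B$, where

$$(E_0,E_1)=(I,A)\quad\text{or}\quad(E_0,E_1)=(I-\alpha\Delta t\,A,\;I+(1-\alpha)\Delta t\,A),\quad\alpha\in[0,1].$$

The first choice gives the plain Krylov function. The second is the generalized bilinear transform, with a factor $\Delta t$ absorbed in $B$.

**HiPPO matrices.** We use the fully tilted operators of [1, Appendix D.2]. A *measure* $\omega$ is a finite positive measure on $[-1,1]$ with infinite support. Let $p=(p_0,\dots,p_{N-1})^\top$ be its orthonormal polynomials. For a memory window that grows at rate $\tau\in[0,1]$, define $X_\tau$ by

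$$\sigma p'+\tau p=X_\tau p,\qquad \sigma(z)=2+\tau(z-1).$$

This is the matrix $\mathbf A_1$ of [1]. Up to a time scale, the scaled HiPPO matrix is $-X_1$ and the sliding-window matrix is $-X_0-2p(-1)p(-1)^\top$.

**Cost model.** We count bit operations on a parallel random-access machine. Input numbers can be read to any requested precision. The notation $\tilde O$ hides a fixed power of $\log(kNLb)$, where $b$ is the accuracy parameter of Theorem 2. Polylogarithmic depth means a fixed power of the same quantity. Norms are spectral norms, and logarithms are natural.

## 3 Combining Continuous-time Memorization with Stable Computation

### 3.1 Quasiseparable Structure for Arbitrary Measures

An orthogonal change of state basis preserves the kernel and the norms of the system. With this freedom, quasiseparability extends beyond the classical measures.

**Theorem 1.** *For every measure $\omega$ and every $N\ge2$ there is an orthogonal matrix $V$ with the following property. For all $\tau\in[0,1]$ and $\varepsilon\in(0,\frac12]$, the matrix $V^\top X_\tau V$ agrees with a $k$-quasiseparable matrix up to relative error $\varepsilon$ in each entry, where*

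$$k=O(\log^2N\,\log(1/\varepsilon)).$$

*The implied constant does not depend on $\omega$.*

The sliding-window correction adds at most one to the order. The matrix $V$ passes to the *nodal basis* of Gauss quadrature. There $X_\tau$ is described by the nodes $x_j$ and by $N$ scale factors $\nu_j$, as in equation (3) below.

In the original basis, the exact order can be determined. Call polynomials $\varphi\ne0$ and $\psi$ a *Pearson pair* if

$$\int\sigma\varphi f'\,d\omega=\int\psi f\,d\omega\qquad\text{for all polynomials }f.\tag{2}$$

Let $\rho_\tau(\omega)$ be the least value of $\max(\deg\varphi,\deg\psi)$ over such pairs, or $\infty$ if there are none. Measures with $\rho_0(\omega)<\infty$ are called *semiclassical* [16].

**Proposition 3.1.** *The supremum over $N$ of the order of $X_\tau$ equals $\rho_\tau(\omega)$. It is finite if and only if $\omega$ is semiclassical.*

For example, take the weight $\prod_{i=1}^s|z-c_i|^{\gamma_i}$, with $\gamma_i>-1$ and with $\pm1$ among the $c_i$. Choosing $\varphi=\prod(z-c_i)$ shows that its sliding-window matrix is $(s+1)$-quasiseparable. The case $s=2$ is the Jacobi bound of [1].

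For the weight $\exp(e^z)$ the order is unbounded, because (2) would make its logarithmic derivative rational. So the exact statement of [1] cannot extend to all measures.

### 3.2 Stable and Efficient Algorithms for the LSSL

An absolute error guarantee requires a bound on the scale of the problem.

**Definition 1.** For $M\ge2$, a system is *$M$-bounded* if $M$ bounds

1. $\Delta t$, $\|B\|$, $\|C\|$, $\|E_0^{-1}\|$, and $\|\overline A^i\|$ for $0\le i\le L$;
2. the diagonal entries of $A$, the norms of its generators, and the norms of the products of consecutive $a_i$ or $a_i'$ in (1).

Every system is $M$-bounded for some $M$. Moreover, every quasiseparable matrix has generators satisfying item 2 with bound $\max(1,\|A\|)$ (Remark C.6).

**Theorem 2.** *Consider an $M$-bounded system with $k$-quasiseparable $A$. Let $\varepsilon\in(0,\frac12]$ and $b=\lceil\log(M/\varepsilon)\rceil$. Given the system and $b$, a deterministic algorithm computes every entry of $\mathcal K_L(\overline A,\overline B,C)$ to absolute error $\varepsilon$ using*

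$$k^{O(1)}\,\tilde O\big((N+L)\,b\big)$$

*bit operations and space, in polylogarithmic depth. It works with numbers of $k^{O(1)}\tilde O(b)$ bits.*

Suppose that $k$ is constant and $M$ is polynomial in $NL/\varepsilon$. The bound is then within logarithmic factors of $(N+L)\log(1/\varepsilon)$, the cost of reading $B,C$ and writing the kernel to accuracy $\varepsilon$. This covers HiPPO-LegS and HiPPO-LegT with polynomially bounded $B,C,\Delta t$. Indeed, both satisfy $A+A^*\preceq0$, so the bilinear rule gives $\|\overline A\|\le1$ and $\|E_0^{-1}\|\le1$.

The algorithm keeps the divide-and-conquer recursion of [1, 6], with three changes.

- **Positive definite subproblems.** Principal submatrices of $I-z\overline A$ can be singular even when the whole matrix is well conditioned. Passing to normal equations on a circle makes every subproblem well conditioned.
- **Local representations.** A subproblem of size $n$ has a determinant that can vary by a factor $e^{\Omega(n)}$. We store it on about $n/b$ arcs, each with its own scale and a polynomial of degree about $b$.
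- **Deferred points.** The local polynomials can lose relative accuracy near zeros of the determinant. This affects at most $n$ grid points, which are detected at query time and passed to the two smaller subproblems.

**Corollary 3.2.** *Let $A$ be the scaled or sliding-window HiPPO matrix of any measure. Suppose that $(x_j,\nu_j)$ are given, normalized by $\max_j|\nu_j|=1$, and that $B,C,p(-1)$ are given in the nodal basis. Suppose that $M\ge2$ bounds $\|X_0\|$, $\|p(-1)\|$ and the quantities in item 1 of Definition 1. Then the kernel can be computed to error $\varepsilon$, deterministically, in $(N+L)\log^{O(1)}(NLM/\varepsilon)$ bit operations.*

Appendix B proves the results of Section 3.1. Appendix C proves Theorem 2 and Corollary 3.2.

## 4 Discussion

**Related work.** The closest results are the kernel algorithms of [1, 3] and Moroz's polynomial evaluation algorithm [7]. Appendix A compares them with ours and identifies the techniques we borrow.

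**Limitations.** We answer the speed and stability parts of the question in [1], but not its practical part. The logarithmic factors are large, the algorithm uses multiprecision arithmetic, and we have not implemented it. Corollary 3.2 is polynomial rather than quasi-linear in the precision, and it takes the Gauss rule as input.

**Conclusion and future work.** Up to logarithmic factors, finite precision costs the quasiseparable Krylov function only the length of its numbers. It remains open whether a simpler algorithm achieves comparable guarantees at hardware precision, and whether Corollary 3.2 can be made quasi-linear in $b$.

## A Related Work

**State-space kernels.** The recursion through the Woodbury identity comes from [6, 1]. S4 [3] evaluates the generating function at roots of unity and applies an inverse FFT, as we do. Its Cauchy products start from the vector $C(I-\overline A^L)$, which in practice is learned as a parameter. We start from $C$ itself and use the standard device of a smaller circle. Other approaches diagonalize the state matrix, by design [4] or after a perturbation [10]. Beylkin's stable cascade [11] has a cost term proportional to $NL$, as does solving $L$ shifted quasiseparable systems [12]. The sparse embedding in Appendix C.4 is standard for quasiseparable matrices; see [13].

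**Bit complexity.** Classical multipoint evaluation is quasi-optimal when the precision exceeds the degree [9]. Moroz [7] removed this restriction by using local polynomials whose degree is comparable to the precision. Imbach and Moroz [8] extended the method to floating-point coefficients. We borrow this idea. Their constructions begin with a list of coefficients, which we cannot afford to form. Lemma C.1 instead finds and certifies the pieces from samples, with error relative to the value at each point.

**Differentiation matrices.** The HiPPO framework was extended to further bases in [5]. Iserles [14] proves rank-two semiseparability for weighted Jacobi bases, and [15] gives banded differentiation relations for modified classical weights. Proposition 3.1 is a short consequence of the classical ideal structure of Pearson equations [16]. The Cauchy form of nodal differentiation and its multipole approximation are known [17], as are decompositions independent of point spacing [18]. Theorem 1 adapts these tools to obtain a quasiseparable ordering for every measure.

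## B HiPPO Proofs

### B.1 Proof of Theorem 1

**The nodal basis.** Let $x_j$ and $\lambda_j$ be the nodes and weights of the $N$-point Gauss rule of $\omega$. Put

$$\pi(z)=\prod_j(z-x_j),\qquad \nu_j=\sqrt{\lambda_j}\,\pi'(x_j),\qquad \phi_j(z)=\frac{\pi(z)}{\nu_j(z-x_j)}.$$

The rule is exact up to degree $2N-1$, so the $\phi_j$ are orthonormal. Hence $p=V\phi$ with $V$ orthogonal. In a polynomial $f$ of degree less than $N$, the coefficient of $\phi_j$ is $\sqrt{\lambda_j}f(x_j)$. Taking $f=\sigma\phi_i'+\tau\phi_i$ gives

$$(V^\top X_\tau V)_{ij}=\frac{\sigma(x_j)\nu_j}{\nu_i(x_j-x_i)}\quad(i\ne j),\qquad (V^\top X_\tau V)_{ii}=\tau+\sum_{j\ne i}\frac{\sigma(x_i)}{x_i-x_j}.\tag{3}$$

**A balanced split.** Let $S$ be a set of at least two nodes. Cut it at a largest gap and keep a side with at least half the points. Repeat until the remaining set $S_0$ has at most $2|S|/3$ points. Then $|S_0|>|S|/3$. Put $S_1=S\setminus S_0$.

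If $S_0$ is a single point, the two blocks of (3) between $S_0$ and $S_1$ have rank at most one. Otherwise let $\gamma$ be the largest gap inside $S_0$. The convex hull $J$ of $S_0$ has length at most $N\gamma$. Its distance from $S_1$ is at least $\gamma$, because every cut was at a largest gap of a run containing $S_0$.

Starting from $J$, repeatedly bisect any piece that touches an endpoint of $J$ and is longer than $\gamma$. This leaves $O(\log N)$ pieces, each no longer than its distance from $S_1$. For $x$ in a piece with center $c$ and half-length $r$, and $y\in S_1$,

$$\sum_{l<t}\Big(\frac{x-c}{r}\Big)^l\frac{r^l}{(y-c)^{l+1}}=\frac1{y-x}\Big(1-\Big(\frac{x-c}{y-c}\Big)^t\Big).\tag{4}$$

The relative error is at most $3^{-t}$. Row and column scalings preserve relative errors and do not increase rank. So both blocks have entrywise relative $\varepsilon$-approximations of rank $k_0=O(\log N\log(1/\varepsilon))$.

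**Recursion.** List $S_0$ before $S_1$ and recurse on both, starting from all the nodes. Absorb the resulting permutation in $V$. The recursion has depth $O(\log N)$, and each off-diagonal entry lies in exactly one block.

The blocks at one depth have generators of size $k_0$. For the lower triangle, put the column factors in $f_j$ for $j\in S_0$, put the row factors in $g_i$ for $i\in S_1$, and set the others to zero. Take $a_i=0$ at the last index of each set $S$, and $a_i=I$ elsewhere. The upper triangle is symmetric. Concatenating the generators over all depths proves the theorem. ∎

### B.2 Proof of Proposition 3.1

If $(\varphi,\psi)$ satisfies (2), then $\varphi$ determines $\psi$. Applying (2) to $gf$, for a polynomial $g$, shows that $(g\varphi,\;g\psi-\sigma g'\varphi)$ also satisfies (2). The admissible $\varphi$, together with zero, therefore form an ideal.

Suppose the ideal is nonzero, with generator $\varphi_0$ and partner $\psi_0$. Since $\deg\sigma\le1$, every $g\ne0$ satisfies

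$$\max\big(\deg(g\varphi_0),\,\deg(g\psi_0-\sigma g'\varphi_0)\big)=\deg g+\max(\deg\varphi_0,\deg\psi_0).$$

Indeed, $g\psi_0$ supplies the highest degree if $\deg\psi_0>\deg\varphi_0$, and $g\varphi_0$ does otherwise. Thus the solutions of (2) with both degrees below $m$ form a space of dimension $\max(m-\rho_\tau,0)$. This also holds when $\rho_\tau=\infty$.

The matrices $X_\tau$ are leading sections of one infinite lower triangular matrix. Consider its block with rows $n\ge m$ and columns $j<m$. This block sends the coefficients of $\varphi=\sum_{j<m}c_jp_j$ to the sequence $(\int\sigma\varphi p_n'\,d\omega)_{n\ge m}$. The sequence vanishes exactly when (2) holds with $\deg\psi<m$, namely with $\psi=\sum_{n<m}(\int\sigma\varphi p_n'\,d\omega)p_n$. So the block has rank $\min(m,\rho_\tau)$, and a finite section attains this rank. Taking the supremum over $m$ gives the formula.

Finally, $\varphi$ is admissible for $\tau$ exactly when $\sigma\varphi/2$ is admissible for $\tau=0$. By the ideal property, $\rho_\tau$ is finite exactly when $\rho_0$ is. ∎

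## C LSSL Algorithms

- Appendix C.1 lists the arithmetic routines.
- Appendix C.2 proves the compression lemma, which is the main step.
- Appendix C.3 applies it to positive definite block tridiagonal matrices.
- Appendices C.4 and C.5 prove Theorem 2 and Corollary 3.2.

### C.1 Preliminaries: Arithmetic

The following standard routines have polylogarithmic depth.

1. Arithmetic and elementary functions to $t$ bits cost $\tilde O(t)$ bit operations [20]. An FFT of length $D$ on $t$-bit data costs $\tilde O(Dt)$.
2. The determinant and adjugate of an $m\times m$ matrix with $t$-bit entries cost $m^{O(1)}\tilde O(t)$ [21].
3. Take $D$ points $t_j$ of modulus at most $D$ and coefficients $c_j$ of modulus at most $2^t$. Expanding $\sum_jc_j\prod_{i\ne j}(z-t_i)$, or evaluating $\sum_{j<D}c_jz^j$ at all the points, to error $2^{-t}$ costs $\tilde O(D(t+D))$.

For item 3, product and remainder trees [19, Chapters 9–10] give division-free circuits of size $\tilde O(D)$ and depth $O(\log^3D)$, because all divisors are monic. Their exact intermediate values are at most $2^W$ with $W=\tilde O(t+D)$. In fixed-point arithmetic, each layer amplifies the error by at most $2^{W+3}$. Thus $O(W\log^3D)$ guard bits suffice. See [9] for a sharper analysis.

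All bookkeeping below uses sorting and prefix scans.

### C.2 Compressing a Rational Function from Samples

**Notation.** Let $T=2^h$, where $h$ exceeds a sufficiently large absolute constant. Let $\Gamma$ be the grid of multiples of $2\pi/T$ on the circle $\mathbb R/2\pi\mathbb Z$. Distances between angles are circular. Fix integers $1\le n\le\sqrt T$ and $h\le\beta\le\sqrt T$. In this subsection and the next, $\tilde O$ hides powers of $h$.

A *pair of degree $n$* consists of

- a real trigonometric polynomial $d$ of degree at most $n$, with $1\le d\le e^T$;
- a vector function $F$ with coordinates of modulus at most $1$, such that the coordinates of $dF$ are trigonometric polynomials of degree at most $n$.

A *$p$-approximation* at $\theta$ is a real floating-point number $\tilde d$ with $|\tilde d/d(\theta)-1|\le e^{-p}$, together with a vector $\tilde F$ within $e^{-p}$ of $F(\theta)$ in each coordinate.

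**Lemma C.1 (Compression).** *Let $\beta h^5/2\le p\le\beta h^5$, and suppose an oracle supplies $p$-approximations of a pair on $\Gamma$. One can build a table from $\tilde O(n)$ oracle calls, made in at most $h$ batches, and $\tilde O(n\beta)$ further bit operations.*

*Given $Y\subseteq\Gamma$, the table flags at most $n$ points of $Y$ and returns $(p-O(\beta h^3))$-approximations at all the others. This takes $\tilde O((|Y|+n)\beta)$ bit operations.*

*Costs are per coordinate of $F$. Apart from the oracle calls, both procedures have depth $h^{O(1)}$.*

#### C.2.1 Growth estimates

By the Fejér–Riesz theorem,

$$d(\theta)=c\prod_{j=1}^n\delta_j(\theta)^2,\qquad\delta_j(\theta)=|e^{i\theta}-\zeta_j|,\qquad c>0,\quad|\zeta_j|<1,$$

where some $\zeta_j$ may be zero. The algorithm never computes these numbers.

Call $\theta$ *regular* if $\delta_j(\theta)\ge T^{-2}$ for all $j$. Each $j$ excludes an arc of length at most $\pi T^{-2}$. So at most $n$ points of $\Gamma$ are irregular, and every arc of length $2\pi/T$ contains a regular point.

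Write $w$ for $d$ or any coordinate of $dF$, so that $|w|\le d$ on the real line. Put

$$u=\log d,\qquad u_\lambda(\theta)=\max_t\big(u(t)-\lambda|t-\theta|\big).$$

**Lemma C.2.** *Let $n\le\lambda\le T$.*

1. *If $T^{-2}\le\varrho\le1$ and $z$ is complex with $|z|\le\varrho$, then $\log|w(\theta+z)|\le u_\lambda(\theta)+O(h\lambda\varrho)$.*
2. *If $u_\lambda(\theta_0)=u(\theta_0)$ and $|\theta-\theta_0|\le1/(\lambda h^2)$, then $u(\theta)\ge u(\theta_0)-1$.*
3. *Suppose $y=\beta/\lambda\le1$ and $u_\lambda(\theta_0)\le u(\theta_0)+2\beta$. Then every regular $\theta$ with $|\theta-\theta_0|\le y$ satisfies $u(\theta)\ge u(\theta_0)-O(\beta h^2)$.*

*Proof.* Let $P_y$ denote the Poisson integral at radius $e^{-y}$. For $0<y\le1$, its kernel is within constant factors of $y/(y^2+t^2)$ on $[-\pi,\pi]$. Hence the mean of $|t|$ under this kernel is $O(y\log(e/y))$, and shifting the kernel by at most $y$ changes it by a bounded factor.

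The polynomial $\Psi(\xi)=c\prod_j(1-\bar\zeta_j\xi)^2$ has no zeros in the closed unit disk, and $|\Psi(e^{i\theta})|=d(\theta)$. Since $\log|\Psi|$ is harmonic,

$$U(\theta,y):=ny+\log|\Psi(e^{i\theta-y})|=ny+P_yu(\theta).$$

(1) The function $e^{in\theta}w(\theta)$ is a polynomial in $\xi=e^{i\theta}$. By the maximum principle, its quotient by $\Psi$ has modulus at most $1$ in the disk. Thus $\log|w(\theta+iy)|\le U(\theta,|y|)$ for $y\ge0$. Applying this to $\overline{w(\bar z)}$ covers $y<0$. Now integrate the inequality $u(t)\le u_\lambda(\theta)+\lambda|t-\theta|$ against the Poisson kernel, and use $n\le\lambda$ and $\log(e/\varrho)=O(h)$.

(2) Part 1 with $\varrho=1/(h\lambda)$ gives $|d(\theta_0+z)|=O(d(\theta_0))$ for $|z|\le\varrho$. Since $|\theta-\theta_0|\le\varrho/h$, the Schwarz lemma gives $|d(\theta)-d(\theta_0)|=O(d(\theta_0)/h)$.

(3) Expanding the squares in the definition of $U$ gives

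$$S(\theta):=U(\theta,y)-u(\theta)=\sum_j\log\Big(1+\frac{\gamma_j}{\delta_j(\theta)^2}\Big),\qquad \gamma_j=e^y-1-|\zeta_j|^2(1-e^{-y})\in[y^2,2].$$

The function $f(t)=u(\theta_0)+2\beta+\lambda|t-\theta_0|-u(t)$ is nonnegative. Since $ny\le\beta$, we have $P_yf(\theta_0)+S(\theta_0)=O(\beta h)$. Both terms are nonnegative, so both are $O(\beta h)$. Shifting the kernel gives $P_yf(\theta)=O(\beta h)$, and hence

$$U(\theta,y)\ge u(\theta_0)-P_yf(\theta)\ge u(\theta_0)-O(\beta h).$$

Next compare the $j$th terms of $S(\theta)$ and $S(\theta_0)$. If $\delta_j(\theta_0)\ge2y$, then $\delta_j(\theta)\ge\delta_j(\theta_0)/2$, and the first term is at most four times the second. Otherwise the second term is at least $\log(5/4)$, while regularity bounds the first by $\log(1+2T^4)=O(h)$. Therefore $S(\theta)\le O(h)S(\theta_0)=O(\beta h^2)$. The claim follows from $u=U-S$. ∎

#### C.2.2 The subdivision algorithm

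Assume here that $n\ge\beta$. Let $R=h^3$, and let $q$ be the power of two in $[\beta h^2,2\beta h^2)$. At *level* $\ell$, divide the circle into $2^\ell$ closed dyadic arcs, and set

$$y=2\pi2^{-\ell},\qquad\lambda=\beta/y,\qquad s=y/q.$$

The first level is the least $\ell$ with $y\le\min(\beta/n,\,1/(7R))$. It has $O(Rn/\beta)$ arcs, all of which are declared *active*. The last level is the one with $s=2\pi/T$. It comes after the first because $qRn/\beta=O(h^5\sqrt T)$. At all these levels, $n\le\lambda\le T$.

At each level, do the following.

1. Query the oracle on the set $\Sigma$ of multiples of $s$ within distance $Ry$ of an active arc. Compute values $\tilde u$ within $\frac12$ of $u$ on $\Sigma$. At the last level, store the samples and stop.
2. In each active arc $I$, let $\theta_I$ be a sample with the largest $\tilde u$.
3. *Retire* $I$ if
$$\tilde u(\theta)-\lambda|\theta-\theta_I|\le\tilde u(\theta_I)+\beta\qquad\text{for all }\theta\in\Sigma.\tag{5}$$
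Otherwise, make both halves of $I$ active at the next level.

The quantities $\lambda|\theta-\theta_I|$ are multiples of $\beta/q$. All the tests (5) can therefore be decided exactly by two prefix-maximum scans over three consecutive copies of the circle.

The test sees only a small part of the circle. The next lemma shows that it nevertheless certifies a global bound.

**Lemma C.3.** *An arc $I$ retired at a level with parameter $\lambda$ satisfies $u_\lambda(\theta_I)\le u(\theta_I)+2\beta$.*

*Proof.* We use induction on the level. Let $\theta_1$ attain the maximum defining $u_\lambda(\theta_I)$. We first show that $\theta_1$ is within $(R-1)y$ of an active arc. At the first level this is automatic.

Suppose it fails. On a shortest path from $\theta_I$ to $\theta_1$, let $\theta_2$ be the last point that lies in an active arc. Then $|\theta_1-\theta_2|>(R-1)y$, and $\theta_2$ is an endpoint of an inactive arc $I'$ of the current level. The arc $I'$ lies in an arc $J$ retired earlier, with parameter $\lambda_J\le\lambda/2$.

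Choose a regular point $\theta_3\in I'$. We have $\lambda_J|\theta_2-\theta_J|\le\beta$. The induction hypothesis for $J$ and Lemma C.2(3) give

$$u(\theta_1)\le u(\theta_J)+3\beta+\tfrac\lambda2|\theta_1-\theta_2|\le u(\theta_3)+O(\beta h^2)+\tfrac\lambda2|\theta_1-\theta_2|.$$

Also $|\theta_1-\theta_I|\ge|\theta_1-\theta_2|+|\theta_3-\theta_I|-y$. Consequently,

$$u(\theta_1)-\lambda|\theta_1-\theta_I|\le u(\theta_3)-\lambda|\theta_3-\theta_I|+O(\beta h^2)-\tfrac12(R-1)\beta.$$

Since $R=h^3$, this contradicts the maximality of $\theta_1$.

It follows that some $\theta'\in\Sigma$ has $|\theta'-\theta_1|\le s\le1/(\lambda h^2)$. Maximality of $\theta_1$ and the triangle inequality give $u_\lambda(\theta_1)=u(\theta_1)$. So $u(\theta')\ge u(\theta_1)-1$ by Lemma C.2(2). Using (5),

$$u_\lambda(\theta_I)\le u(\theta')-\lambda|\theta'-\theta_I|+2\le u(\theta_I)+\beta+3\le u(\theta_I)+2\beta.\qquad∎$$

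**Lemma C.4.** *At each level, $O(nh/\beta)$ active arcs fail the test (5).*

*Proof.* Put $u^\sharp=\log c+2\sum_j\log\max(\delta_j,T^{-2})$. Then $u^\sharp\ge u$, with equality at regular points. Each $\delta_j$ is monotone on two complementary arcs, so $u^\sharp$ has total variation $O(nh)$.

At most $2n/q$ active arcs contain no regular sample. Let $I$ be any other failing arc. Let $\theta''\in I$ be a regular sample, let $\theta'$ violate (5), and put $r_I=y+|\theta'-\theta_I|$. Since $\tilde u(\theta'')\le\tilde u(\theta_I)$,

$$u^\sharp(\theta')-u^\sharp(\theta'')\ge\lambda r_I-1\ge\lambda r_I/2.$$

The closed ball of radius $r_I$ about $\theta_I$ thus contains $I$ and carries variation at least $\lambda r_I/2$. By the Vitali covering lemma, some disjoint subfamily of these balls covers all of them after its radii are tripled. The arcs in question therefore have total length $O(nh/\lambda)$. Each has length $\beta/\lambda$. ∎

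#### C.2.3 Proof of Lemma C.1

For each query $\theta$ not answered directly from a stored sample, we produce a scale $d_*$ and estimates $\hat w$ such that

$$|\hat w-w(\theta)|\le d_*e^{-p+O(\beta h^3)},\qquad\text{and}\qquad d(\theta)\ge d_*e^{-O(\beta h^2)}\ \text{ if }\theta\text{ is regular}.\tag{6}$$

Take the estimate $\hat d$ to be real, and flag $\theta$ if $\hat d<d_*e^{-\beta h^3}$. By (6) and $p\ge\beta h^5/2$, no regular point is flagged. Hence at most $n$ points are.

At an unflagged point, return $\hat d$ and the ratios $\hat w/\hat d$. For $w=dF_j$ we have

$$|\hat w/\hat d-F_j|\le\big(|\hat w-w|+|\hat d-d|\big)/\hat d.$$

So the result is a $(p-O(\beta h^3))$-approximation. It remains to obtain (6) within the stated cost.

**Case $n<\beta$.** Sample at $D$ equispaced points, where $D$ is the power of two in $(2n,4n]$. Let $d_*$ be the largest sampled $\tilde d$. Each sampled value of $w$ has error at most $4e^{-p}d_*$. An FFT therefore gives its Fourier coefficients with error $O(e^{-p}d_*)$, and evaluation gives the first part of (6).

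For the second part, $d_*\le2c\,4^n$, while $d(\theta)\ge c\,T^{-4n}$ at regular points. We evaluate the queries in groups of $D$, at a cost of $\tilde O(D\beta)$ per group.

**Case $n\ge\beta$.** Run the subdivision algorithm. By Lemma C.4 it creates $\tilde O(n/\beta)$ active arcs in total, each with $O(Rq)=\tilde O(\beta)$ samples. A query in an active arc of the last level is itself a stored sample.

Every other query $\theta$ lies in a retired arc $I$. Put $d_*=\tilde d(\theta_I)$ and $Q=Rq\ge\beta h^5$. Using the parameters of the level at which $I$ was retired, interpolate the sampled values of $w$ by an algebraic polynomial at the nodes $\theta_I+js$, $|j|\le Q$. These nodes belong to $\Sigma$.

*Interpolation error.* Lemmas C.3 and C.2(1) give $|w|\le d_*e^{O(\beta h^4)}$ on the complex disk of radius $7Ry$ about $\theta_I$. All nodes are within $Ry$ of $\theta_I$ and within $2Ry$ of $\theta$. Apply the Lagrange remainder formula to the real and imaginary parts, with Cauchy's estimate at radius $6Ry$. For exact data, the error is at most

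$$2\cdot3^{-2Q-1}\,d_*e^{O(\beta h^4)}\le d_*e^{-p}.$$

*Data error.* By Lemma C.3, $d\le2d_*e^{(R+2)\beta}$ at every node. Each datum therefore has error at most $d_*e^{-p+O(\beta h^3)}$. In the variable $t=(\theta-\theta_I)/s$ we have $|t|\le q$, and the Lagrange basis polynomials satisfy

$$\frac{\prod_{i\ne j}|t-i|}{(Q+j)!\,(Q-j)!}\le\frac{\prod_{i=-Q}^{Q}(|i|+q)}{(Q!)^2}=q\binom{Q+q}{q}^2\le q(Q+1)^{2q}=e^{O(\beta h^3)}.$$

Summing over the nodes proves the first part of (6). The second part follows from Lemmas C.3 and C.2(3).

*Cost.* After division by $d_*$, the data have $\tilde O(\beta)$ bits, and $Q=\tilde O(\beta)$. By Appendix C.1, forming one interpolant or evaluating it at $2Q+1$ points costs $\tilde O(\beta^2)$. This includes $O(Qh)$ guard bits in its coefficients, which keep the rounding error in the values below $e^{-p}$. There are $\tilde O(n/\beta)$ retired arcs, so the claimed costs follow. There are at most $h$ levels, and each has depth $h^{O(1)}$. ∎

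### C.3 The Divide-and-Conquer Recursion

**Lemma C.5.** *Let $H(\theta)$ be a Hermitian block tridiagonal matrix with at most $N$ diagonal blocks of size $m$. Suppose that its entries are trigonometric polynomials of degree at most one, and that $I\preceq H(\theta)\preceq\kappa I$ for all $\theta$. Let $L'$ be a power of two, and let $t\ge\log(2m\kappa)$ be an integer.*

*Then the leading block of $H(\theta)^{-1}$ can be computed to entrywise error $e^{-t}$ at all $\theta=2\pi j/L'$ in $m^{O(1)}(N+L')\,t\,h^{O(1)}$ bit operations and depth $h^{O(1)}$, where $h=O(\log(2mNL't))$.*

*Proof.* Choose $h$ large enough that $L'$, $mN$ and $\beta=t+h$ are at most $\sqrt T$. Build a balanced binary tree of intervals of block indices.

For a node $v$, let $H_v$ be the corresponding principal submatrix, let $d_v=\det H_v$, and let $F_v$ consist of the four corner blocks of $H_v^{-1}$. Since $I\preceq H_v\preceq\kappa I$, Cramer's rule shows that $(d_v,F_v)$ is a pair of degree $n_v=m|v|$.

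**Merging at one point.** Let $v_0,v_1$ be the children of $v$, and put $H_\oplus=\operatorname{diag}(H_{v_0},H_{v_1})$. Write $H_v=H_\oplus+WKW^*$, where $W$ selects the two blocks next to the cut and $\|K\|\le\kappa$. With $Z=I+KW^*H_\oplus^{-1}W$, the determinant lemma and the Woodbury identity give

$$d_v=d_{v_0}d_{v_1}\det Z,\qquad H_v^{-1}=H_\oplus^{-1}-H_\oplus^{-1}WZ^{-1}KW^*H_\oplus^{-1}.$$

These formulas express $(d_v,F_v)$ in terms of the children's pairs. Moreover,

$$Z^{-1}=I-KW^*H_v^{-1}W,\qquad\text{so}\qquad\|Z^{-1}\|\le1+\kappa.$$

Errors $e^{-p}$ in the children's values thus change $Z$ and $Z^{-1}$ by at most $(2m\kappa)^{O(1)}e^{-p}$. They change $\det Z$ by a relative amount of the same form. A merge therefore turns $p$-approximations into a $(p-O(\beta))$-approximation. For $p$ in the range of Lemma C.1, it costs $m^{O(1)}\tilde O(\beta)$.

**Queries and construction.** A leaf answers queries directly, with $p=\beta h^5$. An internal node consults its table, sends the flagged points to both children, and merges their answers. We build the tables from the leaves upward. The oracle for the table at $v$ queries its children and merges.

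**Accuracy.** By Lemma C.1 and induction, a node of height $j$ returns $(\beta h^5-c_1j\beta h^3)$-approximations, for an absolute constant $c_1$. The height is at most $h$. So all accuracies stay at least $\beta h^5/2\ge t$, as Lemma C.1 requires.

**Cost.** During a query at $v$, each proper descendant $v'$ receives at most $n_{\operatorname{parent}(v')}\le3n_{v'}$ points. The degrees of all descendants sum to $O(hn_v)$. A query set $Y$ therefore costs $m^{O(1)}\tilde O((|Y|+n_v)\beta)$, in depth $h^{O(1)}$.

It follows that building the table at $v$ costs $m^{O(1)}\tilde O(n_v\beta)$. Nodes of equal height are built in parallel. Summing over the tree and making one final query at the root proves the lemma. ∎

### C.4 Proof of Theorem 2

**From the kernel to a circle.** Put $K_j=C\overline A^j\overline B$ and $r=e^{-7b/L}$. Splitting a power into blocks of length $L$ gives $\|\overline A^j\|\le M^{1+j/L}$ for all $j\ge0$. On $|z|=r$, the Neumann series therefore yields

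$$\widehat K(z):=\sum_{j\ge0}K_jz^j=C(E_0-zE_1)^{-1}B,\qquad\|(E_0-zE_1)^{-1}\|\le M^2(L+1).\tag{7}$$

Let $L'$ be the power of two in $[L,2L)$, and let $\xi=e^{2\pi i/L'}$. For $0\le j<L$,

$$\frac{r^{-j}}{L'}\sum_{l<L'}\widehat K(r\xi^l)\xi^{-jl}=K_j+\sum_{l\ge1}K_{j+lL'}\,r^{lL'}.$$

The last sum has modulus at most $2M^5e^{-6b}\le\varepsilon/2$. Errors of $e^{-9b}$ in the values $\widehat K(r\xi^l)$ contribute at most $e^{-2b}\le\varepsilon/8$. So it suffices to compute these values to error $e^{-9b}$ and apply one FFT with $O(b+\log L)$ bits.

**A block tridiagonal system.** Write $E_0-zE_1=\mu_0(z)I+\mu_1(z)A$, with $\mu_0,\mu_1$ affine. At each index $i$, introduce scalars $x_i,c_i,o_i$ and vectors $\eta_i,\eta_i'\in\mathbb C^k$. Impose the following equations, omitting terms whose index is out of range:

$$\begin{aligned}
c_i-c_{i-1}&=\mathbf 1[i=1],\\
\eta_i-a_{i-1}\eta_{i-1}-f_{i-1}x_{i-1}&=0,\\
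\eta_i'-a_{i+1}'\eta_{i+1}'-f_{i+1}'x_{i+1}&=0,\\
\mu_0x_i+\mu_1(g_i\eta_i+A_{ii}x_i+g_i'\eta_i')-B_ic_i&=0,\\
o_i-o_{i+1}-C_ix_i&=0.
\end{aligned}$$

Generators not occurring in (1) are set to zero. The first four equations give $c_i=1$ and $(E_0-zE_1)x=B$. The last gives $o_1=\widehat K(z)$. The coefficient matrix $G(z)$ is affine in $z$ and block tridiagonal, with blocks of size $2k+3$. The value $\widehat K(z)$ is an entry of the leading block of $G(z)^{-1}$.

To bound this inverse on $|z|=r$, take an arbitrary right-hand side of norm one. Then $|c_i|\le N$. Solving the next two recurrences gives their previous expressions in $x$, plus vectors of norm at most $NM$ at each index. Hence $(E_0-zE_1)x$ has norm $(NM)^{O(1)}$. Equation (7) bounds $x$, and substitution bounds the remaining variables. Thus

$$\|G(z)\|,\ \|G(z)^{-1}\|\le\kappa_0:=(kNLe^b)^{c_2}$$

for an absolute constant $c_2$.

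**Normal equations.** Set $H(\theta)=\kappa_0^2\,G(re^{i\theta})G(re^{i\theta})^*$. Then $I\preceq H\preceq\kappa_0^4I$, and the entries of $H$ are trigonometric polynomials of degree at most one. Group the blocks in pairs, padding $G$ with an identity block if necessary. This makes $H$ block tridiagonal with $m=4k+6$.

We have $G^{-1}=\kappa_0^2G^*H^{-1}$, and the first block row of $G^*$ is supported on the first two original blocks. The leading $m\times m$ block of $H^{-1}$ therefore determines $\widehat K(z)$, with errors amplified by at most $m\kappa_0^3$. Apply Lemma C.5 with $t=O(b+\log(kNL))$.

This gives the stated work and depth, and the space is bounded by the work. Every routine used numbers of $k^{O(1)}\tilde O(b)$ bits. ∎

**Remark C.6 (Bounded generators exist).** Let the rows of $R_i$ be an orthonormal basis for the row space of $A[\ge i,<i]$. The row space of $R_{i+1}$ lies in that of $\operatorname{diag}(R_i,1)$. Hence $R_{i+1}=[\,a_iR_i\ \ f_i\,]$ with $\|[\,a_i\ \ f_i\,]\|\le1$. Also $A[i,<i]=g_iR_i$ with $\|g_i\|\le\|A\|$. Padding with zeros gives the lower generators in (1), and the upper ones are symmetric. This is the usual normal form for such representations [13].

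### C.5 Proof of Corollary 3.2

Assume $N\ge2$, since $N=1$ is covered by Theorem 2. For $\tau=0$, every entry of (3) has modulus at most $M$. Multiplying the $(i,j)$ and $(j,i)$ entries gives $|x_i-x_j|\ge2/M$. A single entry gives $|\nu_j/\nu_i|\le M$, so $1/M\le|\nu_j|\le1$.

Let $\eta=(\varepsilon/(NLM))^{c_3}$ for a sufficiently large constant $c_3$. By the preceding bounds, rounding the inputs to $O(\log(1/\eta))$ bits changes (3) by at most $\eta$ in norm. Apply the construction of Appendix B.1 to the rounded inputs, with relative error $\eta/(NM)^2$. After sorting, range-maximum queries find the cuts in $N\log^{O(1)}N$ comparisons overall. Obtain the diagonal sums in (3) by applying the same low-rank expansions of $1/(x_i-x_j)$ to the all-ones vector. For the sliding window, append the rank-one term.

This takes $N\log^{O(1)}(1/\eta)$ bit operations. It produces generators of size $k=O(\log^2N\log(1/\eta))$ for a matrix $A'$ within $O(\eta)$ of $V^\top AV$. The transition generators are diagonal matrices with entries $0$ or $1$. By (4), the other generators have norm $(kM)^{O(1)}$.

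Let $P$ and $P'$ be the discretized transition matrices of $V^\top AV$ and $A'$. The resolvent identity gives $\|P'-P\|\le M^{O(1)}\eta$, and the same bound for the changes in $E_0^{-1}$ and $\overline B$. Induction in the identity

$$P'^{\,j}-P^j=\sum_{l<j}P'^{\,l}(P'-P)P^{j-1-l}$$

shows that $\|P'^{\,j}\|\le2M$ and $\|P'^{\,j}-P^j\|\le LM^{O(1)}\eta$ for $j\le L$. The two kernels therefore differ by at most $\varepsilon/2$, and the new system is $(kNM)^{O(1)}$-bounded. Theorem 2, applied with error $\varepsilon/2$, completes the proof. ∎
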